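\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Private Information Delivery with Few Extra Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information delivery (PID), $N$ servers each hold $M<K$ out of $K$ uncoded messages, and they send one message to a user while hiding its index. Sun showed that the capacity satisfies $1/\lceil K/M\rceil\le C\le M/K$ for $N\ge K/M$, and left it open for an intermediate range of $N$. We determine the whole capacity curve up to a lower order shift in the number of extra servers. If $K\ge 2M$ and $j=N-K/M\ge0$, then $1/C$ lies between the two values obtained by rounding $K/M$ up to a fraction with denominator at most $Q_+$ and at most $Q_-$, where both $Q_+$ and $Q_-$ have the form $(x/4)^{x/2}$ with $x=j+O((j+1)^{0.53})$. If $K<2M$, a corresponding result holds for $1/(1-C)$, with $K/(K-M)$ rounded down. As a consequence, with $\mu=\min(M,K-M)$, the least number of servers that achieves rate $M/K$ is $K/\mu+h+O(h^{0.53})$, where $h\ge4$ solves $(h/4)^{h/2}=\mu/\gcd(K,M)$. We also find the exact capacity for all $K$ and $M$ when $N=\lceil K/M\rceil+1$ or $N=\lceil K/M\rceil+2$.
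\end{abstract}

\section{Introduction}
Suppose that $K$ records are spread over $N$ servers, each with room for $M$ whole records. The servers want to release one record to an outside user, who should learn its content but not which record it is. Sun \cite{Sun} introduced this problem under the name private information delivery (PID). Its capacity $C$ is the largest number of message symbols delivered per transmitted symbol, when both the storage and the code may be designed.

The results of \cite{Sun} are as follows. For $N\ge\lceil K/M\rceil$,
\begin{equation}\label{eq:sun}
K/M\le 1/C\le\lceil K/M\rceil .
\end{equation}
The right bound is tight when $N=\lceil K/M\rceil$, and the left bound is tight when
\begin{equation}\label{eq:sunN}
N\ge \frac{K}{\gcd(K,M)}-\Big(\frac{M}{\gcd(K,M)}-1\Big)\Big(\Big\lfloor\frac KM\Big\rfloor-1\Big).
\end{equation}
For $K/M\notin\Z$, this threshold exceeds $\lfloor K/M\rfloor$ by at least $M/\gcd(K,M)$. For the values of $N$ in between, \cite{Sun} gives a scheme and proves it optimal for $(K,M)=(7,3)$ and $(5,4)$. Vaidya and Rajan \cite{VR} later studied a different model, in which the storage may be coded.

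Also relevant are the storage design arrays of Zhu, Yan, Tang and Miao \cite{ZYTM}, built for private information retrieval. When their distinct columns are read as servers, they give PID schemes of rate $M/K$. For $K=tM+1$ with $t\ge2$ and $M\ge 3$, for instance, they use $t+\lceil M/2\rceil+1$ servers.

A small example shows where there is room for improvement. Take $K=5$, $M=3$, $N=4$, for which the best rate in \cite{Sun} is $1/2$, and consider the following design.
\[
\begin{array}{|c|c|c|c|c|}\hline
&\text{Server 1}&\text{Server 2}&\text{Server 3}&\text{Server 4}\\\hline
\text{Storage}&W_1,W_2,W_3&W_1,W_4,W_5&W_2,W_4,W_5&W_3,W_4,W_5\\\hline
\text{Symbols sent}&2&1&1&1\\\hline
\end{array}
\]
The servers that hold any given message send $3$ of the $5$ symbols. This suffices to deliver $3$ symbols privately (Lemma \ref{lem:lp}), so $C=3/5$. The gain comes from letting servers that share messages send answers of different lengths.

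We determine how far this gain goes. For $K\ge2M$, having $j$ servers more than $K/M$ amounts to replacing the ceiling in (\ref{eq:sun}) by rounding up to a fraction with denominator at most $(j/4)^{j/2}$. Theorem \ref{thm:main} proves this in both directions, uniformly in $K$ and $M$, up to a change of $O((j+1)^{0.53})$ in $j$. It also gives the counterpart for $K<2M$. The implied constant is not optimized, so this result is informative when $j$ is large. At the other end, Theorem \ref{thm:exact} gives the exact capacity for the first two values of $N$ after $\lceil K/M\rceil$.

The closest work in technique is \cite{PD}. Continuing work of Alon and V\~u \cite{AV} and Cherkashin and Petrov \cite{CP}, it constructs for every $m$ a binary matrix $\mathbf A$ of order at most $h+O(h^{0.525})$, where $(h/4)^{h/2}=m$, such that $\mathbf A^{-1}\one$ is nonnegative with least denominator $m$. Several tools in our construction appear there: a quadratic residue circulant perturbed by a cyclic shift, the encoding of a short integer row by logarithmically many binary rows (credited there to Shitov), and the use of prime gaps. PID needs two further things. The construction must prescribe the numerator of the rate as well as its denominator, and meet the exact storage limit for the given $K$ and $M$. The converse must depend on the number of extra servers, which can be far smaller than the order of the matrix.

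\medskip
{\it Notation: We write $[a:b]=\{a,\dots,b\}$ and $\Z_\delta=\Z/\delta\Z$. The all-one vector is $\one$, the indicator vector of a set $\mathcal Z$ is $\one_{\mathcal Z}$, and $\mathbf e_v=\one_{\{v\}}$. For $Q\ge1$, $\lceil x\rceil_Q$ is the smallest fraction that is at least $x$ and has denominator at most $Q$. Likewise $\lfloor x\rfloor_Q$ is the largest such fraction that is at most $x$. All implied constants are absolute.}

\section{Problem Statement}
We use the model of \cite{Sun}. The messages $W_1,\dots,W_K$ are independent and uniform over $\mathbb F_p^L$, where the scheme chooses $p$ and $L$. Server $n\in[1:N]$ stores the messages indexed by a set $\mathcal S_n\subset[1:K]$ of size $M$. Allowing $|\mathcal S_n|\le M$ makes no difference. The servers also share a random variable $Z$ that is independent of the messages.

To deliver $W_k$, Server $n$ sends an answer $A_n^{[k]}$ of $D_n$ symbols, computed from its stored messages and $Z$. We require that
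\begin{align*}
&\text{[Correctness]}&& H(W_k\mid A_1^{[k]},\dots,A_N^{[k]})=0 \text{ for all } k,\\
&\text{[Privacy]}&& \text{the distribution of }(A_1^{[k]},\dots,A_N^{[k]},W_k)\text{ does not depend on }k.
\end{align*}
The rate is $L/\sum_nD_n$, and the capacity $C$ is its supremum over all storage sets and schemes. We assume $1\le M<K$ and $N\ge K/M$ throughout, since the other cases are trivial.

\section{Results}
Define
\[
\mu=\min(M,K-M),\qquad \kappa=K/\mu\ge2,\qquad
F(x)=\begin{cases}(x/4)^{x/2},&x\ge4,\\ 1,&x<4.\end{cases}
\]
For $m\ge1$, let $h(m)\ge4$ be the solution of $F(h(m))=m$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Suppose $N\ge\kappa$, and put
\[
j=N-\kappa,\qquad Q_-=F\big(j-c(j+1)^{0.53}\big),\qquad Q_+=F\big(j+c(j+1)^{1/2}\big).
\]
Then the PID capacity satisfies
\begin{align}
\Big\lceil \frac KM\Big\rceil_{Q_+}\le\frac1C&\le\Big\lceil \frac KM\Big\rceil_{Q_-}&&\text{if }K\ge2M,\label{eq:a}\\
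\Big\lfloor \frac K{K-M}\Big\rfloor_{Q_-}\le\frac1{1-C}&\le\Big\lfloor \frac K{K-M}\Big\rfloor_{Q_+}&&\text{if }K<2M.\label{eq:b}
\end{align}
In the only remaining case, $K<2M$ and $N<\kappa$, the capacity is $C=1-1/N$.
\end{theorem}

The proof is in Section \ref{sec:main}. For comparison, (\ref{eq:sun}) is (\ref{eq:a}) with $Q_+=\infty$ and $Q_-=1$.

\medskip
{\it Remark: The bounds coincide on an interval to the left of each fraction with a small denominator. Suppose $K\ge2M$, $b\le Q_-$ and $\frac ab-\frac1{bQ_+}<\frac KM\le\frac ab$. Any other fraction with denominator at most $Q_+$ is at distance at least $1/(bQ_+)$ from $a/b$, so $C=b/a$.}
\medskip

Our first consequence replaces (\ref{eq:sunN}) by a threshold that is both necessary and sufficient.

\begin{corollary}\label{cor:thr}
Let $m=\mu/\gcd(K,M)$. The least $N$ for which $C=M/K$ is
\[
\kappa+h(m)+O\big(h(m)^{0.53}\big).
\]
\end{corollary}
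\begin{proof}
If $N<\kappa$, then $C=1-1/N<M/K$. Let $N\ge\kappa$. The reduced denominator of $\kappa$ is $m$, so Theorem \ref{thm:main} gives $C=M/K$ when $m\le Q_-$, and $C<M/K$ when $m>Q_+$.
\end{proof}

Here $h(m)=2\ln m/(\ln\ln m-\ln\ln\ln m-\ln2+o(1))$ as $m\to\infty$. The next consequence shows how fast the one-symbol gap in (\ref{eq:sun}) closes.

\begin{corollary}\label{cor:gap}
For an integer $J\ge2$, the supremum of $1/C-K/M$ over all $K\ge2M$, with $N=\lfloor K/M\rfloor+J$, is
\[
(J/4)^{-J/2}\exp\big(O(J^{0.53}\ln J)\big).
\]
\end{corollary}
\begin{proof}
Here $J-1<j\le J$. By (\ref{eq:a}), the gap is at most $1/\lfloor Q_-\rfloor$. For $K=2M+1$ it is at least $1/Q_+-1/M$, and we let $M\to\infty$.
\end{proof}

The schemes of \cite{Sun} have $L\le J+1$, so for them the same supremum is at least $1/(J+1)$. Finally, we give exact values when there are very few extra servers. The case $K/M\in\Z$ is already settled by (\ref{eq:sun}).

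\begin{theorem}\label{thm:exact}
Suppose $K/M\notin\Z$, let $t=\lfloor K/M\rfloor$, and let $N\in\{t+2,t+3\}$. Then
\[
\frac1C=t+\min\Big\{\beta\in\mathcal B:\beta\ge\frac KM-t\Big\},\qquad
\mathcal B=\begin{cases}
\{\frac12,1\},&N=t+2,\\[2pt]
\{\frac13,\frac12,\frac23,1\},&N=t+3,\ t=1,\\[2pt]
\{\frac14,\frac13,\frac12,\frac23,1\},&N=t+3,\ t\ge2.
\end{cases}
\]
\end{theorem}

The proof is in Section \ref{sec:exact}. The theorem contains the three intermediate settings solved in \cite{Sun}, namely $(K,M,N)=(7,3,4)$, $(5,4,3)$ and $(5,4,4)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
A \emph{design} gives each server a set $\mathcal S_n\subset[1:K]$ and a real \emph{weight} $D_n\ge0$. The \emph{load} of Server $n$ is $|\mathcal S_n|$. The \emph{coverage} of message $k$ is $\sum_{n:k\in\mathcal S_n}D_n$. Unused servers get weight zero. Our first lemma applies the converse and the code of \cite{Sun} to arbitrary designs.

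\begin{lemma}\label{lem:lp}
Among designs with $N$ servers,
\begin{enumerate}
\item[(a)] $1/C$ is the minimum total weight when all loads are at most $M$ and all coverages are at least $1$;
\item[(b)] $1/(1-C)$ is the maximum total weight when all loads are at least $K-M$ and all coverages are at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider any scheme. Once $Z$ and the messages other than $W_k$ are fixed, only the answers of the servers holding $W_k$ can vary, and they must determine $W_k$. Hence every coverage is at least $L$.

Conversely, take a design with integer weights of sum $a$ and all coverages at least $L$. Over a field of size at least $a$, let $\mathbf G$ be an $L\times a$ Vandermonde matrix with distinct nodes. Assign $D_n$ of the $a$ coordinates to Server $n$, and let $Z$ be uniform on $\ker\mathbf G$. For each $k$, select $L$ coordinates assigned to servers that hold $W_k$. There is an $a\times L$ matrix $\mathbf F_k$, supported on these rows, with $\mathbf G\mathbf F_k=\mathbf I$. The servers send the coordinates of $\mathbf F_kW_k+Z$. Given $W_k$, this vector is uniform on $\mathbf G^{-1}(W_k)$. So the scheme is correct and private, and its rate is $L/a$.

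There are finitely many choices of sets, and for each choice the optimal weights may be taken rational. Thus $C$ is the maximum of the smallest coverage, over designs with total weight $1$ and loads at most $M$. Scaling gives (a). Complementing all sets turns a coverage $\gamma$ into $1-\gamma$, and scaling then gives (b).
\end{proof}

In (b), every weight is at most $1$. Disjoint sets of size $K-M$ and weight $1$ therefore show that, for $K<2M$,
\begin{equation}\label{eq:triv}
\min(N,\lfloor\kappa\rfloor)\le 1/(1-C)\le N.
\end{equation}
This proves the last statement of the theorem. Summing the coverages of all messages gives $1/C\ge K/M$ in (a), and $1/(1-C)\le K/(K-M)$ in (b).

\subsection{Converse: the bounds with $Q_+$}
Call a nonsingular square $0/1$ matrix $\mathbf A$ \emph{balanced} if the solutions of $\mathbf A\mathbf d=\one$ and $\mathbf A^{\top}\mathbf x=\one$ satisfy $\mathbf d>0$ and $\mathbf x\ge0$. Its \emph{value} is $T=\sum_id_i=\sum_rx_r$. Each column contains a one, so $d_i\le1$ for all $i$. By Cramer's rule, the reduced denominator of $T$ divides $\det\mathbf A$. The following is a standard fact about basic solutions; compare \cite{SS}.

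\begin{lemma}\label{lem:bal}
Each of $1/C$ and $1/(1-C)$ is the value of a balanced matrix of order at most $N$.
\end{lemma}
\begin{proof}
Fix optimal sets in Lemma \ref{lem:lp}, and take an optimal vertex of the linear program for the weights. Restrict the message--server incidence matrix to the rows of coverage exactly $1$ and the columns of positive weight, and call the result $\mathbf A_0$. It has full column rank because we chose a vertex. By complementary slackness, $\mathbf A_0^\top\mathbf x=\one$ has a nonnegative solution. It therefore has a basic nonnegative solution. The rows of that basis form the required matrix, with $\mathbf d$ the vector of positive weights.
\end{proof}

Hadamard's inequality bounds the determinant in terms of the order $n$. We show that for balanced matrices, $n-T$ can take the place of $n$.

\begin{lemma}\label{lem:det}
There is an absolute constant $c_1$ such that every balanced matrix of order $n$ and value $T$ satisfies $|\det\mathbf A|\le F(J+c_1\sqrt J)$ for all real $J\ge\max(1,n-T)$.
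\end{lemma}
\begin{proof}
We may assume that $J$ is large, since bounded $J$ is then handled by increasing $c_1$. We have
\begin{equation}\label{eq:budget}
\sum_i(1-d_i)\le J.
\end{equation}
Call column $i$ \emph{heavy} if $d_i>1/2$, and \emph{light} otherwise. There are at most $2J$ light columns. Each row has at most one $1$ in heavy columns.

\emph{Removing most heavy columns.} Let $\lambda_r$ be the number of ones of row $r$ in light columns. For each heavy column $i$, choose a pivot row $r(i)$ that minimizes $\lambda_r$ among the rows with $A_{ri}=1$. These rows have total $\mathbf x$-weight $1$, and different heavy columns use disjoint sets of rows. Hence
\[
\sum_{i\text{ heavy}}\lambda_{r(i)}\le\sum_rx_r\lambda_r=\#\{\text{light columns}\}\le2J.
\]
So at most $2\sqrt J$ heavy columns have $\lambda_{r(i)}>\sqrt J$. For every other heavy column $i$, subtract row $r(i)$ from the other rows with a $1$ in column $i$, and then delete row $r(i)$ and column $i$.

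We obtain a matrix $\mathbf B$ of order at most $2J+2\sqrt J$ with $|\det\mathbf B|=|\det\mathbf A|$. Each row of $\mathbf B$ has the form $\mathbf u-\mathbf v$, where $\mathbf u$ and $\mathbf v$ are binary, $\sum_iu_id_i\le1$ and $\sum_iv_id_i\le1$. The vector $\mathbf v$ may be zero. It has at most $\sqrt J$ ones, all in light columns.

\emph{A weighted Hadamard bound.} Put $\theta=2/\sqrt J$. Call a light column \emph{small} if $d_i\le\theta$, and \emph{medium} otherwise. If there are $s$ small columns, then (\ref{eq:budget}) gives
\begin{equation}\label{eq:budget2}
s+\sum_{i\text{ medium}}(1-d_i)\le J+\theta s\le J+4\sqrt J.
\end{equation}
Let $\mathbf z$ equal $1/2$ on the small columns and $0$ elsewhere. The matrix
\[
\widehat{\mathbf B}=\begin{pmatrix}1&-\mathbf z^\top\\ \one&\mathbf B-\one\mathbf z^\top\end{pmatrix}
\]
has determinant $\det\mathbf B$. Multiply its column $i$ by $\sqrt{\omega_i}$, where $\omega_i=4/J$ for small columns, $\omega_i=4d_i/\sqrt J$ for medium columns, and $\omega_i=1/J$ for heavy columns and the new first column.

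Consider the squared norm of a row, treating the first row as the case $\mathbf u=\mathbf v=\mathbf 0$. We have $(u_i-v_i-\frac12)^2\le\frac14+2v_i$ and $(u_i-v_i)^2\le u_i+v_i$. So the squared norm is at most
\[
\frac4J\Big(\frac s4+2\sqrt J\Big)+\frac8{\sqrt J}+\frac2J\le1+\frac{22}{\sqrt J}.
\]
There are $O(J)$ rows, so Hadamard's inequality gives $(\det\mathbf A)^2\le e^{O(\sqrt J)}\prod_i\omega_i^{-1}$.

For a medium column we have $\omega_i^{-1}\le(J/4)^{1-d_i}$. Indeed, the function $(1-d)\ln(J/4)+\ln(4d/\sqrt J)$ is concave in $d$, vanishes at $d=1/2$, and equals $\ln2-\theta\ln(J/4)>0$ at $d=\theta$. By (\ref{eq:budget2}),
\[
(\det\mathbf A)^2\le e^{O(\sqrt J)}\,(J/4)^{J+4\sqrt J}\,J^{2\sqrt J+1}\le F(J+c_1\sqrt J)^2
\]
for a suitable $c_1$.
\end{proof}

If $K\ge2M$, take $T=1/C\ge\kappa$. If $K<2M$, take $T=1/(1-C)$, so that $\kappa-1<T\le\kappa$ by (\ref{eq:triv}). In both cases the matrix of Lemma \ref{lem:bal} has $n-T\le j+1$. By Lemma \ref{lem:det}, the denominator of $T$ is at most $Q_+$ once $c\ge c_1+1$. Hence $T\ge\lceil\kappa\rceil_{Q_+}$ in the first case and $T\le\lfloor\kappa\rfloor_{Q_+}$ in the second.

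\subsection{Achievability: the bounds with $Q_-$}
Both bounds come from one construction.

\begin{proposition}\label{prop}
There is an absolute constant $c_2$ with the following property. Let $K,M,L,a$ be positive integers with $2M\le K\le3M$ and $L\le M$, and suppose that $s=aM-LK$ satisfies $|s|<M$. Then there is a design with at most $h(L)+c_2h(L)^{0.53}$ servers and integer weights of sum $a$, in which every coverage equals $L$, one server has load $M-s$, and all other servers have load $M$.
\end{proposition}

We first deduce the bounds. Note that $\lceil\kappa\rceil_Q=\min_{L\le Q}\lceil L\kappa\rceil/L$ and $\lfloor\kappa\rfloor_Q=\max_{L\le Q}\lfloor L\kappa\rfloor/L$. Since $L=\mu$ gives $\kappa$ itself, it suffices to consider $L\le\min(Q_-,\mu)$. The case $L=1$ follows from (\ref{eq:sun}) and (\ref{eq:triv}). Let $L\ge2$, so that $h(L)\le j-c(j+1)^{0.53}$.

Give $\lfloor\kappa\rfloor-2$ servers weight $L$ and disjoint sets of $\mu$ messages. The number $K_0$ of remaining messages satisfies $2\mu\le K_0<3\mu$. Apply Proposition \ref{prop} to them, with parameters $(K_0,\mu,L,a)$ and $a$ as below. If $c\ge c_2$, at most $\kappa+j=N$ servers are used.
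\begin{itemize}
\item If $K\ge2M$, take $a=\lceil LK_0/\mu\rceil$. All loads are at most $\mu=M$, and the total weight is $\lceil L\kappa\rceil$.
\item If $K<2M$, take $a=\lfloor LK_0/\mu\rfloor$. All loads are at least $\mu=K-M$, and the total weight is $\lfloor L\kappa\rfloor$.
\end{itemize}
Divide the weights by $L$ and apply Lemma \ref{lem:lp}. This gives the remaining inequalities in (\ref{eq:a}) and (\ref{eq:b}).

To prove Proposition \ref{prop}, we first make all coverages correct modulo a large integer $\delta$, and then supply the missing multiples of $\delta$ by a binary construction. We prepare three lemmas.

\subsubsection{A binary construction}
The first lemma uses a bounded number of servers per binary digit, in the spirit of \cite{CP}. We will often use \emph{cyclic assignment}: if integers $u_1,\dots,u_r\in[0:n]$ have sum exactly (at most) $nv$, then consecutive cyclic intervals of $\Z_n$ with these lengths cover each point exactly (at most) $v$ times.

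\begin{lemma}\label{lem:bin}
Let $2M\le K\le3M$. Let $B\ge28$ and $r_1,\dots,r_K$ be integers with
\[
\sum_kr_k=MB,\qquad \Big|r_k-\frac{BM}K\Big|\le4+\frac{B+4}6\quad\text{for all }k.
\]
Then there is a design with at most $4\log_2B+60$ servers and integer weights of sum $B$, in which all loads equal $M$ and message $k$ has coverage $r_k$.
\end{lemma}
\begin{proof}
We use induction on $B$. Suppose $B<60$. Since $4+(B+4)/6\le B/3$ and $B/3\le BM/K\le B/2$, we have $0\le r_k\le B$. Use $B$ servers of weight $1$ and cyclic assignment.

Now let $B\ge60$, and choose $n\in\{3,4\}$ with $n\equiv B\pmod2$. There are integers $u_k\in[0:n]$ with $u_k\equiv r_k\pmod 2$ and $\sum_ku_k=nM$. Indeed, the attainable sums run in steps of $2$ from at most $K\le nM$ to at least $(n-1)K\ge nM$, and they have the parity of $MB$, which is that of $nM$. By cyclic assignment, store message $k$ on $u_k$ out of $n$ servers of weight $1$, so that each has load $M$.

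Put $B'=(B-n)/2\ge28$ and $r_k'=(r_k-u_k)/2$. Then $\sum_kr'_k=MB'$ and
\[
\Big|r_k'-\frac{B'M}K\Big|\le4+\frac{B+4}{12}\le4+\frac{B'+4}6.
\]
Add the design for $B'$ and the $r'_k$, with its weights doubled. The server count holds because $B'\le B/2$.
\end{proof}

\subsubsection{A large modulus with few generators}
The next lemma is a variant of the quadratic residue construction in \cite[Section 4]{PD}. We include a proof because we need the coordinate bound (iii).

\begin{lemma}\label{lem:core}
For every prime $q\ge29$ there are an integer $\delta$ with $\ln\delta=\ln F(q)+O(\sqrt q)$, a vector $\mathbf g\in\Z_\delta^q$, and a basis $\mathbf b_1,\dots,\mathbf b_q$ of the lattice $\Lambda=\{\mathbf w\in\Z^q:\mathbf g\cdot\mathbf w=0\}$, such that
\begin{enumerate}
\item[(i)] the entries of $\mathbf g$ generate $\Z_\delta$;
\item[(ii)] $\mathbf b_1\in[0:q+1]^q$, the vectors $\mathbf b_2,\dots,\mathbf b_q$ are binary, and $\mathbf b_q=\one$;
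\item[(iii)] the coordinates of any $\mathbf w\in\mathbb R^q$ in this basis have absolute value at most $2q\|\mathbf w\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $\Z^q$ with $\Z[X]/(X^q-1)$, so that $\one$ is $\Phi=1+X+\dots+X^{q-1}$. Let $P=\sum_rX^r$, where $r$ runs over the nonzero squares modulo $q$, and let $f=P-X$. The coefficients of $f$ are binary. Put
\[
\mathbf a_i=X^{q-1-i}f\quad(i\in[1:q-1]),\qquad \mathbf a_q=\Phi.
\]
These vectors span the ideal $(f,\Phi)$ over $\Z$, because
\begin{equation}\label{eq:rel}
f+Xf+\dots+X^{q-1}f=f(1)\Phi.
\end{equation}

\emph{Size.} Let $\epsilon=(-1)^{(q-1)/2}$. The quadratic Gauss sum gives $P(\zeta)=(-1\pm\sqrt{\epsilon q})/2$ for each primitive $q$th root of unity $\zeta$. So $|f(\zeta)|$ is within $3/2$ of $\sqrt q/2$, and in particular $|f(\zeta)|\ge1$. Since $\Z^q/\Z\Phi\cong\Z[\zeta]$, the index of $(f,\Phi)$ is the norm
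\[
\Delta=\prod_\zeta|f(\zeta)|=F(q)e^{O(\sqrt q)}.
\]
Thus the $\mathbf a_i$ are independent and have determinant $\pm\Delta$.

\emph{Coordinates.} View $\mathbf w\in\mathbb R^q$ as a polynomial $w$. Let $u$ be the real polynomial of degree less than $q$ with $u(1)=0$ and $u(\zeta)=w(\zeta)/f(\zeta)$ for all primitive $\zeta$. By Parseval's identity, its coefficients have absolute value at most $\|\mathbf w\|_2\le\|\mathbf w\|_1$. Modulo $X^q-1$ we have $w=uf+(w(1)/q)\Phi$. By (\ref{eq:rel}), the coordinates of $\mathbf w$ in the basis $(\mathbf a_i)$ are the numbers $u_i-u_{q-1}$ for $i\in[0:q-2]$, and $w(1)/q+u_{q-1}f(1)$. Each has absolute value at most $q\|\mathbf w\|_1$.

\emph{The vectors $\mathbf a_3,\dots,\mathbf a_q$ are independent modulo every prime $\pi$.} In $\Z[X]/(\Phi,f)$ we have $X=P$, so $X^2+X+(1-\epsilon q)/4=0$. Hence the ideal generated by $f$ in $\mathbb F_\pi[X]/(\Phi)$ has codimension at most $2$, and dimension at least $q-3$. This ideal is spanned by $f,Xf,X^2f,\dots$. Once a term of this sequence lies in the span of its predecessors, all later terms lie in that span too. So $f,Xf,\dots,X^{q-4}f$ are independent modulo $\pi$ and $\Phi$, which proves the claim. Consequently $\Z^q/\langle\mathbf a_3,\dots,\mathbf a_q\rangle$ is torsion-free.

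\emph{A cyclic quotient.} The $\mathbf a_2$-coordinates of integer vectors form a group $\frac1n\Z$ for some positive integer $n$. Choose an integer vector $\mathbf b_1=\sum_i\theta_i\mathbf a_i$ with $\theta_2=1/n$. After adding integer multiples of the other $\mathbf a_i$, we may assume that $\theta_1\in[1,2)$ and $\theta_i\in[0,1)$ for $i\ge3$. Put $\mathbf b_i=\mathbf a_i$ for $i\ge2$. Then (ii) holds.

Let $\Lambda_0$ consist of the integer vectors with $\mathbf a_2$-coordinate zero. Then $\Z^q=\Z\mathbf b_1\oplus\Lambda_0$, so
\[
\Z^q/\langle\mathbf b_1,\mathbf b_3,\dots,\mathbf b_q\rangle\cong\Lambda_0/\langle\mathbf a_3,\dots,\mathbf a_q\rangle.
\]
This group is torsion-free of rank one, hence isomorphic to $\Z$. Therefore $\Z^q/\langle\mathbf b_1,\dots,\mathbf b_q\rangle$ is cyclic, and its order is $\delta=\theta_1\Delta$. Let $\mathbf g$ list the images of the unit vectors in this group, which gives (i). Finally,
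\[
\sum_it_i\mathbf a_i=\frac{t_1}{\theta_1}\mathbf b_1+\sum_{i\ge2}\Big(t_i-\frac{\theta_i}{\theta_1}t_1\Big)\mathbf b_i,
\]
which gives (iii).
\end{proof}

Suppose the elements of a set $\mathcal V$ carry labels in $\Z_\delta$. A subset is \emph{zero-sum} if its labels add up to $0$. The \emph{cost} of $\mathbf w\in\Z^{\mathcal V}$ is the least number of terms $\pm\one_{\mathcal Z}$, with each $\mathcal Z$ zero-sum, that add up to $\mathbf w$. The binary encoding below follows the same idea as \cite[Lemma 5.1]{PD}, and we also keep track of costs.

\begin{lemma}\label{lem:zero}
Let $q$ and $\delta$ be as in Lemma \ref{lem:core}, and let $y_1,\dots,y_r\in\Z_\delta$ with $r\ge1$. There is a labeled set $\mathcal V$ of size $q+O(r\ln q)$ that is itself zero-sum and has distinct elements $v_1,\dots,v_r$ with labels $y_1,\dots,y_r$, such that every integer vector $\mathbf w=\sum_iw_i\mathbf e_{v_i}$ with $\sum_iw_iy_i=0$ has cost at most $36q^4\|\mathbf w\|_1$.
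\end{lemma}
\begin{proof}
Start with $q$ elements labeled by $\mathbf g$, and regard $\Z^q$ as the vectors supported on them. Their labels add up to $0$, since $\one\in\Lambda$.

For $\mathbf z\in[0:2q]^q$ we define a \emph{chain}. Choose $\tau$ with $2q<2^\tau\le4q$, and put $\mathbf z_i=\lfloor\mathbf z/2^i\rfloor$ entrywise. Then $\mathbf z_\tau=\mathbf 0$, and $\mathbf z_i-2\mathbf z_{i+1}$ is binary. For each $i\in[0:\tau-1]$, add two elements $\alpha_i,\alpha_i'$ with label $\mathbf g\cdot\mathbf z_i$, and two elements $\beta_i,\beta_i'$ with the opposite label. The total of all labels remains $0$. The sets $\{\alpha_i,\beta_i\}$, $\{\alpha'_i,\beta_i\}$ and
\[
\mathcal Z_i=\{\beta_i,\alpha_{i+1},\alpha'_{i+1}\}\cup\operatorname{supp}(\mathbf z_i-2\mathbf z_{i+1})
\]
are zero-sum. Here and below, terms with index $\tau$ are omitted. We have
\[
\mathbf e_{\alpha_i}-\mathbf z_i=\one_{\{\alpha_i,\beta_i\}}-\one_{\mathcal Z_i}+(\mathbf e_{\alpha_{i+1}}-\mathbf z_{i+1})+(\mathbf e_{\alpha'_{i+1}}-\mathbf z_{i+1}),
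\]
and the same identity holds with $\alpha'_i$ in place of $\alpha_i$. By downward induction, $\mathbf e_{\alpha_0}-\mathbf z$ has cost at most $2^{\tau+1}-2\le8q-2$.

Add a chain for $\mathbf z=\mathbf b_1$. Its element $\alpha_0$ has label $0$, so $\mathbf b_1$ has cost at most $8q$. Each of $\mathbf b_2,\dots,\mathbf b_q$ has cost $1$.

Next, for each $i\in[1:r]$ choose $\mathbf z^{(i)}\in\Z^q$ with $\mathbf g\cdot\mathbf z^{(i)}=y_i$. Reduce it modulo $\Lambda$ so that its coordinates in the basis lie in $[0,1)$. By (ii), $\mathbf z^{(i)}\in[0:2q]^q$. Add a chain for $\mathbf z^{(i)}$, and let $v_i$ be its element $\alpha_0$.

Given $\mathbf w$, put $\mathbf w'=\sum_iw_i\mathbf z^{(i)}$. The cost of $\mathbf w-\mathbf w'$ is at most $8q\|\mathbf w\|_1$. Also $\mathbf w'\in\Lambda$ and $\|\mathbf w'\|_1\le2q^2\|\mathbf w\|_1$. By (iii), the coordinates of $\mathbf w'$ are integers of absolute value at most $4q^3\|\mathbf w\|_1$. So the cost of $\mathbf w$ is at most $\big(8q+4q^3(9q-1)\big)\|\mathbf w\|_1\le36q^4\|\mathbf w\|_1$.
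\end{proof}

\subsubsection{Proof of Proposition \ref{prop}}
The hypotheses give $2L\le a\le3L$ and $0<M-s<2M\le K$. If $L$ is bounded, use $a$ servers of weight $1$ with loads $M-s,M,\dots,M$. These loads add up to $LK$, so cyclic assignment covers each message exactly $L$ times. We may therefore assume that $L$ is large.

Write $h=h(L)$. Baker, Harman and Pintz \cite{BHP} proved that $[x-x^{0.525},x]$ contains a prime for all sufficiently large $x$. Take such a prime $q$ for $x=h-\sqrt h$, and take $\delta$ from Lemma \ref{lem:core}. Then $\ln(L/\delta)=\ln F(h)-\ln F(q)+O(\sqrt h)$. Since $(\ln F)'(x)=\frac12\ln(x/4)+\frac12$, for large $L$ we get
\begin{equation}\label{eq:q}
M\ge L\ge q^2\delta,\qquad \ln(L/\delta)=O(h^{0.525}\ln h).
\end{equation}
Let $\ell=\lceil5\log_2q\rceil$. In Steps 1--3, a server with \emph{label} $y\in\Z_\delta$ has as its weight the representative of $y$ in $[0:\delta-1]$. The \emph{deficit} of a message is $L$ minus its current coverage, taken in $\Z_\delta$.

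\medskip\noindent
\emph{Step 1: two initial servers.} The first has label $1$ and stores an arbitrary set $\mathcal T_1$ of $M-s$ messages. The second has label $a-1$ and stores an arbitrary set $\mathcal T_2$ of $M$ messages. Partition $[1:K]$ into sets $\mathcal T_3,\mathcal T_4$ of size at most $2M$. The deficit of message $k$ is then a sum of four terms,
\[
\sum_{\nu=1}^4y_\nu\one_{\mathcal T_\nu}(k),\qquad (y_1,y_2,y_3,y_4)=(-1,\,1-a,\,L,\,L).
\]
The deficits of all messages add up to $-(M-s)+(1-a)M+KL=0$.

\medskip\noindent
\emph{Step 2: making the deficits rare.} Treat each $\nu\in[1:4]$ separately, starting with $\mathcal U_0=\mathcal T_\nu$. At level $i\in[0:\ell-1]$, we have a set $\mathcal U_i$ of at most $2M/2^i$ messages whose $\nu$th term is $2^iy_\nu$. If $|\mathcal U_i|$ is odd, set one of its messages aside. Split the rest into halves $\mathcal U'$ and $\mathcal U''$ of the same size $u\le M$. Choose a set $\mathcal R$ of $M-u$ messages outside $\mathcal U'\cup\mathcal U''$. This is possible because $K-2u\ge2M-2u\ge M-u$.

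Add a server with label $2^iy_\nu$ that stores $\mathcal U'\cup\mathcal R$, and a server with label $-2^iy_\nu$ that stores $\mathcal U''\cup\mathcal R$. Both have load $M$. The $\nu$th term becomes $0$ on $\mathcal U'$, becomes $2^{i+1}y_\nu$ on $\mathcal U_{i+1}=\mathcal U''$, and is unchanged elsewhere. The deficits still add up to $0$.

The only terms left at the end are those of the messages set aside and of the sets $\mathcal U_\ell$. There are at most $4\ell+8M/q^5$ of them. Each has the form $2^iy_\nu$ with $i\in[0:\ell]$.

\medskip\noindent
\emph{Step 3: removing the deficits.} Apply Lemma \ref{lem:zero} to the list of $4(\ell+1)$ values $2^iy_\nu$. Add a server for each element of $\mathcal V$, with the same label. Let $v_{\nu,i}$ be the element provided for $2^iy_\nu$. For each term $2^iy_\nu$ left by Step 2, store the corresponding message on $v_{\nu,i}$. All deficits are now $0$.

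Let $\mathbf w$ be the current vector of loads on $\mathcal V$. Then $\|\mathbf w\|_1\le4\ell+8M/q^5$. Its sum weighted by the labels is the former total deficit, which is $0$. So $-\mathbf w$ is a sum of $R\le36q^4\|\mathbf w\|_1$ terms $\pm\one_{\mathcal Z}$ with $\mathcal Z$ zero-sum. By (\ref{eq:q}), $M$ exceeds any fixed power of $q$ when $L$ is large, and hence
\begin{equation}\label{eq:room}
R+\|\mathbf w\|_1\le148q^4\ell+296M/q\le M.
\end{equation}
Suppose that $R_-$ of the terms are negative. Write each of these as $-\one_{\mathcal Z}=\one_{\mathcal V\setminus\mathcal Z}-\one_{\mathcal V}$, and note that $\mathcal V\setminus\mathcal Z$ is zero-sum. Then $M\one_{\mathcal V}-\mathbf w$ is a sum of $R$ indicators of zero-sum sets and $M-R_-\ge0$ copies of $\one_{\mathcal V}$.

This gives at most $R+M$ zero-sum sets. By (\ref{eq:room}), at least $K-\|\mathbf w\|_1\ge R+M$ messages are not yet stored on $\mathcal V$. Assign a different such message to each set, and store it on the servers of that set. All deficits remain $0$, and every server in $\mathcal V$ now has load exactly $M$.

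\medskip\noindent
\emph{Step 4: the multiples of $\delta$.} So far we have used $q+O(\ln^2q)\le2q$ servers, so their total weight $a_0$ is at most $2q\delta$. The labels added in Steps 2 and 3 add up to $0$, so $a_0\equiv a\pmod\delta$. The current coverage $L_k$ of message $k$ satisfies $0\le L_k\le a_0$ and $L_k\equiv L\pmod\delta$. Define the integers
\[
B=(a-a_0)/\delta,\qquad r_k=(L-L_k)/\delta.
\]
The first server has weight $1$ and load $M-s$, and all others have load $M$. Hence $\sum_kL_k=Ma_0-s$, which gives $\sum_kr_k=MB$. Moreover,
\[
\Big|r_k-\frac{BM}K\Big|=\frac1\delta\Big|\frac{a_0M}K-L_k-\frac sK\Big|\le2q+1,
\]
while $q^2-2q\le B\le3L/\delta$ by (\ref{eq:q}). So Lemma \ref{lem:bin} applies. Add its design with all weights multiplied by $\delta$. The total weight is now $a$, every coverage is $L$, and the loads are as required. The number of servers is
\[
q+O(\ln^2q)+O(\ln(L/\delta))\le h+O(h^{0.525}\ln h)\le h+c_2h^{0.53}.
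\]
This proves Proposition \ref{prop}, and with it Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}
\subsection{Converse: $1/C-t\in\mathcal B$}
By (\ref{eq:sun}), $T=1/C$ has the form $t+\beta$ with $K/M-t\le\beta\le1$. It suffices to show that $\beta\in\mathcal B$, and we may assume $\beta<1$.

Take a balanced matrix of order at most $N$ and value $T$, by Lemma \ref{lem:bal}. If $d_i=1$, then any row with a $1$ in column $i$ equals $\mathbf e_i$, so there is exactly one such row. Deleting it together with column $i$ leaves a balanced matrix whose order and value are both smaller by $1$. After all such deletions we have a balanced matrix $\mathbf A$, of order $n$ and value $T'$, where $T'$ has fractional part $\beta$ and $n-T'\le N-t-\beta$.

Every row of $\mathbf A$ has at least two ones. Adding up the equations $\mathbf A^\top\mathbf x=\one$ gives $n\ge2T'$, and hence
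\[
n\le2(n-T')<2(N-t).
\]
The largest determinants of $0/1$ matrices of orders $1,\dots,5$ are $1,1,2,3,5$ \cite{Will}. If $N=t+2$, then $n\le3$, so $\beta=1/2$. If $N=t+3$, then $n\le5$, and $n\le4$ gives $\beta\in\{\frac13,\frac12,\frac23\}$.

It remains to consider $n=5$, which requires $t\ge2$. Then $2+\beta\le T'\le5/2$. So $T'=2+\beta$ and $\beta\in\{\frac15,\frac14,\frac13,\frac25,\frac12\}$. We must exclude $\frac15$ and $\frac25$.

For either value, $|\det\mathbf A|=5$, so $5\mathbf d$ and $5\mathbf x$ are integer vectors. Repeat row $r$ exactly $5x_r$ times. We get $5T'\in\{11,12\}$ rows, with five ones in each column. Give column $i$ the weight $5d_i\in[1:4]$, so that each row describes a partition of $5$. The partition $1+1+1+1+1$ does not occur, since the five weights add up to at least $11$. A row with two ones has type $4+1$ or $3+2$. Let $u,v,w$ count the rows of types $3+1+1$, $2+2+1$ and $2+1+1+1$, and let $n_i$ count the columns of weight $i$. Counting ones gives
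\[
u+v+2w=25-10T'\in\{1,3\},\quad 5(n_1-n_4)=2u+v+3w,\quad 5(n_2-n_3)=2v+w-u.
\]
By the first relation, $1\le2u+v+3w\le6$, so this quantity is $5$. Hence $(u,v,w)$ is $(2,1,0)$ or $(1,0,1)$. In both cases $n_4=n_1-1$ and $n_3=n_2$, so there are $2(n_1+n_2)-1$ columns. The first case needs $n_1\ge2$ and $n_2\ge2$, and the second needs $n_1\ge3$ and $n_2\ge1$. Either way there are at least seven columns, a contradiction.

\subsection{Achievability}
For each $\beta\in\mathcal B$, we give a design for $\lfloor(t+\beta)M\rfloor$ messages with loads at most $M$, coverages $L$ and total weight $(t+\beta)L$. When $\beta\ge K/M-t$, we discard the surplus messages and apply Lemma \ref{lem:lp}. A \emph{dedicated} server has weight $L$ and stores $M$ messages that appear nowhere else.
\begin{enumerate}
\item $\beta=1$, $L=1$. Use $t+1$ dedicated servers.
\item $\beta=1/L$ with $L\in\{2,3\}$. Use $t-1$ dedicated servers and $L+1$ servers of weight $1$. By cyclic assignment, store $\lfloor(L+1)M/L\rfloor$ messages on $L$ of the latter servers each. This uses $t+L$ servers.
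\item $\beta=2/3$, $L=3$. Use $t-1$ dedicated servers and four servers of weights $2,1,1,1$. Store $M$ messages on the server of weight $2$ and, in rotation, on one server of weight $1$. Store $M-\lceil M/3\rceil=\lfloor2M/3\rfloor$ further messages on all three servers of weight $1$.
\item $\beta=1/4$, $L=4$, $t\ge2$. Use $t-2$ dedicated servers and five servers of weights $3,2,2,1,1$. Store $M$ messages on the server of weight $3$ and, alternately, on one server of weight $1$. For each server of weight $2$, store $\lfloor M/4\rfloor$ messages on it and on both servers of weight $1$. Store $M-\lfloor M/4\rfloor$ messages on both servers of weight $2$. The five servers hold $2M+\lfloor M/4\rfloor$ messages in all, and those of weight $1$ have load at most $\lceil M/2\rceil+2\lfloor M/4\rfloor\le M$.
\end{enumerate}
The last two designs use $t+3$ servers. This completes the proof.\qed

\section{Discussion}
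We have shown that the PID capacity is governed by rational approximation, with a denominator bound that grows superexponentially in the number of extra servers. The exact capacity for all $(K,M,N)$ remains open. The two error terms in Theorem \ref{thm:main} have different origins. The exponent $0.53$ comes from gaps between primes. The exponent $1/2$ comes from the estimates in Lemma \ref{lem:det}, and we do not know whether it can be lowered.

The small number of servers is paid for with long messages, since a scheme of rate $b/a$ in lowest terms needs $L\ge b$. The code in Lemma \ref{lem:lp} uses $1/R-1$ symbols of common randomness per message symbol at rate $R$, the same as in \cite{Sun}. It would be interesting to know whether a similar rounding law holds for the coded storage model of \cite{VR}.

\end{document}
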